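# Nonlinear Independent Component Analysis Is No Harder than Masked Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether learning to fill in masked values is enough to separate a nonlinear mixture of independent sequences, and we prove that it is. Take any predictor of a masked time point whose excess log-loss is inverse-polynomially small. Our algorithm queries it as a black box and recovers all sources of one observed sequence. The running time is polynomial in the number of sources, the sequence length, the regularity constants and the inverse accuracy. The predictor may have any architecture and need not be continuous. The mixing may be any smooth bi-Lipschitz map, and it may change at every time point. The sources are nonparametric: beyond regularity, we require positive lag-one correlation and exclude the Gaussian pairs that no method can separate. Without a predictor, the same problem requires exponentially many sequences. The proof rests on an exact identity: the covariance of the masked score over contexts is a flat metric, whose Cartesian coordinates are the sources.

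## 1 Introduction

Nonlinear Independent Component Analysis (ICA) seeks independent sources behind an unknown invertible mixing. The problem is ill-posed for i.i.d. data (Hyvärinen and Pajunen, 1999), but temporal dependence makes the sources identifiable (Hyvärinen and Morioka, 2017; Hälvä et al., 2021; Schell and Oberhauser, 2023). Self-sufficient ICA (SICA; S. Liu, 2025) connects this theory to self-supervised learning. It masks a time point and asks that each recovered signal be predicted from its own context alone.

These results describe the global optimum of a non-convex problem over de-mixing functions. They do not say how to reach it. SICA uses a projected gradient flow, which decreases the total correlation but may stop before the sources are separated. Geometric and spectral methods avoid local optima (Levin, 2006; Singer and Coifman, 2008), but they need data that cover the state space, at a cost exponential in the number of sources. Meanwhile, unconstrained networks are routinely trained to predict masked values. Their features are entangled, and it has been unclear whether disentangling them is a second hard problem.

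We show that it is not. **Any sufficiently accurate masked predictor can be turned into a source separator in polynomial time** (Theorem 2.3). The conversion trains nothing and minimizes no independence criterion. Every class of regular mixtures for which masked prediction is efficiently learnable is therefore efficiently separable. For the full nonparametric class, the predictor cannot be replaced by polynomially many samples (Proposition 2.5).

Our starting point is the projection step of SICA, which averages a score over contexts and discards the fluctuation around the average. We show that this fluctuation determines the Jacobian of the de-mixing map up to a rotation, and also determines exactly how the rotation changes between nearby points (Theorem 3.2). The de-mixing map can then be integrated along any path. The remaining obstacle is that a predictor is reliable only on typical data. We therefore integrate along the path of a Metropolis chain that starts at the observed sequence.

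## 2 From Self-sufficiency to Masked Prediction

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $e_j$ for a standard basis vector. The orthogonal polar factor of an invertible matrix is $\operatorname{pol}(A):=A(A^\top A)^{-1/2}$. A law has Poincaré constant at most $c$ if $\operatorname{Var}\phi\le c\,\mathbb E|\nabla\phi|^2$ for all Lipschitz $\phi$. Running times refer to real arithmetic, with exact eigendecompositions.

### 2.1 Sources, Contexts and Predictors

The source matrix $S\in\mathbb R^{d\times T}$, $T\ge2$, has independent rows with densities $e^{-V_1},\dots,e^{-V_d}$. Its columns $s_t$ are observed through

$$x_t=f_t(s_t),\qquad g_t:=f_t^{-1},\qquad t\in[T].$$

The usual model has $f_t=f$ for all $t$. Let $p$ be the density of $X=[x_1,\dots,x_T]$. The *context* $C_t$ is $X$ with column $t$ masked, and $u_{i,t}$ is row $i$ of $S$ without entry $t$. The conditional density of $x_t$ has the self-sufficient form

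$$\pi_t(x_t\mid C_t)=|\det Dg_t(x_t)|\prod_{i=1}^d p(s_{i,t}\mid u_{i,t}).\tag{1}$$

Thus a de-mixing reduces masked prediction to $d$ scalar problems. We prove a reduction in the other direction.

A *masked predictor* is any family of conditional densities $q_t(x\mid C)$, $t\in[T]$. A *query* returns one value of $q_t$. We measure the error of $q$ by

$$\varepsilon(q):=\sum_t\mathbb E\int\Big(\sqrt{\pi_t(x\mid C_t)}-\sqrt{q_t(x\mid C_t)}\Big)^2dx\ \le\ \sum_t\mathbb E\log\frac{\pi_t(x_t\mid C_t)}{q_t(x_t\mid C_t)}.$$

The right-hand side is the excess masked log-loss.

The Fisher information that a source's context carries about its masked value is

$$I_{i,t}(a):=\operatorname{Var}\big(\partial_tV_i(S_{i,:})\mid s_{i,t}=a\big).$$

It gives each source a natural scale. Let $\theta_{i,t}:=\kappa_{i,t}(s_{i,t})$, where $\kappa_{i,t}$ is the primitive of $\sqrt{I_{i,t}}$ that makes $\mathbb E\theta_{i,t}=0$. We write $\Theta$ for the matrix of these variables and $\theta_t$ for its columns.

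**Assumption 2.1.** For some $L\ge2$ and all $i,t$:

- (a) $g_t$ is a $C^2$ diffeomorphism of $\mathbb R^d$ with $\|Dg_t\|\le L$ and $\|(Dg_t)^{-1}\|\le L$, and $Dg_t$ is $L$-Lipschitz.
- (b) $V_i$ is $C^2$ and $\|\nabla^2V_i\|\le L$.
- (c) The law of $S_{i,:}$ has Poincaré constant at most $L$. So does the law of $u_{i,t}$ given $s_{i,t}=a$, for every $a$.
- (d) $I_{i,t}\ge1/L$ everywhere, and $\operatorname{Cov}(\theta_{i,t},\theta_{i,t+1})\ge1/L$ if $t<T$.

Conditions (b)–(d) concern one source at a time and do not require stationarity. The sign of the covariance in (d) is a normalization, since a time-varying mixing can absorb a sign change of any $s_{i,t}$.

For $\mathbf t\in[T]^l$, let $c_i(\mathbf t)$ be the joint cumulant of $\theta_{i,t_1},\dots,\theta_{i,t_l}$.

**Assumption 2.2.** For some $k\ge2$ and all $i\ne j$,

$$\gamma_{ij}:=\sum_{\mathbf t\in[T]^2}\big(c_i(\mathbf t)-c_j(\mathbf t)\big)^2+\sum_{l=3}^k\sum_{\mathbf t\in[T]^l}\big(c_i(\mathbf t)^2+c_j(\mathbf t)^2\big)\ge\frac1L.$$

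This assumption excludes only unidentifiable models. If it fails for every $k$ and $L$, then two rows of $\Theta$ are Gaussian with the same covariance. Rotating these rows gives a second set of independent sources that generates the same observations.

### 2.2 The Reduction

Let $F_{i,t}$ be the distribution function of $s_{i,t}$.

**Theorem 2.3 (Masked prediction suffices).** *For every $k$ there are a constant $K$ and a randomized algorithm with the following property. Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1)$, and put $N_*:=(dTL/\delta)^K$. The algorithm receives $L$, $\delta$, one sequence $X\sim p$, and query access to a fixed predictor $q$. It uses at most $N_*$ queries and operations, and returns $Z\in\mathbb R^{d\times T}$.*

*If $\varepsilon(q)\le1/N_*$, then with probability at least $1-\delta$ there are a permutation $\sigma$ and signs $\varsigma_i$ such that*

$$\Big|Z_{i,t}-\varsigma_i\Big(F_{\sigma(i),t}(s_{\sigma(i),t})-\tfrac12\Big)\Big|\le\delta\qquad\text{for all }i\in[d],\ t\in[T].\tag{2}$$

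For stationary sources, $F_{i,t}$ does not depend on $t$. Each source is then recovered up to one monotone map, the usual ambiguity of nonlinear ICA. The algorithm uses only ratios of $q_t$ at a common context, so an unnormalized predictor is enough. Section 3 describes the algorithm, and Appendix A gives the proof.

The theorem transfers any learning guarantee for prediction to separation. The simplest example is a family of networks with $b$ bits of parameters.

**Corollary 2.4.** *In the setting of Theorem 2.3, suppose that $\pi$ belongs to a known class of $2^b$ predictors. Fit each $q_t$ by maximum likelihood on $n\ge2TN_*(b+\log(T/\delta))$ further independent sequences. Then (2) holds with probability at least $1-2\delta$.*

Without a predictor or a restricted class, the cost is exponential.

**Proposition 2.5.** *There is an absolute constant $c>0$ with the following property. For every $d\ge2$, there is a finite family of models that satisfy both assumptions with $T=k=2$ and $L\le d^3/c$. No algorithm that sees only $c2^d$ independent sequences achieves the guarantee of Theorem 2.3 with $\delta=c/d$ on all of them.*

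## 3 Computing De-mixing Flows

### 3.1 Why Averaging the Score Is Not Enough

For a candidate $Z$, the Wasserstein gradient flow of SICA has velocity

$$\mathcal V(Z)=\nabla\log\prod_ip(Z_{i,:})-\nabla\log p(Z).$$

Each step follows the field $u$ that minimizes $\sum_t\mathbb E|\mathcal V_{:,t}-u(z_t)|^2$. This field can vanish at a mixed signal, even if $\mathcal V$ is exact and $u$ ranges over all measurable maps.

**Proposition 3.1.** *Let $S_1,S_2$ be independent, centered, stationary Gaussian sequences whose covariance matrices are positive definite and not proportional. For some $\lambda>0$, the mixture $Z=(S_1+\lambda S_2,\ S_1-\lambda S_2)$ has dependent rows and $u=0$.*

We therefore turn from the mean of the score to its covariance.

### 3.2 De-mixing by Parallel Transport

Fix $t$, and let $\xi(x,C):=\nabla_x\log\pi_t(x\mid C)$ be the masked score. Define

$$B(x,x'):=\operatorname{Cov}\big(\xi(x,C_t),\,\xi(x',C_t)\ \big|\ x_t=x\big),\qquad G(x):=B(x,x).$$

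From these two matrices we form a rotation and a displacement:

$$R(x,v):=\operatorname{pol}\big(G(x)^{-1/2}B(x,x+v)\,G(x+v)^{-1/2}\big),\tag{3}$$

$$w(x,v):=\int_0^1R(x,\tau v)\,G(x+\tau v)^{1/2}v\,d\tau.\tag{4}$$

Both depend only on the law of the observations. Let $h$ be the unknown de-mixing map, so that $h(x_t)=\theta_t$.

**Theorem 3.2 (Exact transport).** *Under Assumption 2.1, there are orthogonal matrices $Q(x)$ such that, for all $x$ and all $|v|\le L^{-3}/2$,*

$$R(x,v)=Q(x)^\top Q(x+v),\qquad w(x,v)=Q(x)^\top\big(h(x+v)-h(x)\big).$$

*The singular values of $G(x)$, and of the matrix inside (3), lie in $[L^{-5},L^5]$.*

The proof (Appendix A.2) uses the fact that each source has a context of its own. Given $x_t$, these contexts are independent, so $B$ is diagonal in source coordinates. The polar factor removes that diagonal matrix and leaves the change of frame.

Along a polygonal path from $x$ to $x'$, the identities telescope and give $Q(x)^\top(h(x')-h(x))$. This de-mixing flow has no discretization error, and its only ambiguity is a rigid motion.

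### 3.3 Staying Where the Predictor Is Accurate

A small value of $\varepsilon(q)$ says nothing about $q$ at atypical inputs. In high dimension, these typically include the midpoint of two observations, and a value paired with the context of another observation. We generate both the path and the contexts by small Metropolis moves. The parameters $\ell,r,m,M,N$ below are chosen in the proof.

**Moves.** A move has a set $\mathcal F$ of frozen columns, which is empty or equal to $\{t\}$. Draw a matrix $W$ that vanishes on $\mathcal F$. Its other entries are i.i.d., each equal to $\ell/\sqrt{dT}$ times a variable with density $\frac{15}{16}(1-a^2)^2$ on $[-1,1]$. Thus $|W|\le\ell$. An *exact move* goes from $X$ to $X+W$ with probability $\min\{1,p(X+W)/p(X)\}$.

Let $X^{(t)}$ be $X$ with the first $t$ columns of $W$ added, and abbreviate $\pi_t(x_t\mid C_t)$ by $\pi_t(X)$. Then

$$\frac{p(X+W)}{p(X)}=\prod_{t=1}^T\frac{\pi_t(X^{(t)})}{\pi_t(X^{(t-1)})}.\tag{5}$$

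The algorithm uses (5) with $q$ in place of $\pi$.

**Covariances.** The routine $\mathrm{COV}(X,t,v)$ starts at $X$ and visits $M$ states by moves with column $t$ frozen. At each visited context $C$, it computes the forward-difference gradient of $\log q_t(\cdot\mid C)$, with width $r\le\ell$, at $x_t$ and at $x_t+v$. It returns the sample cross-covariance of the two gradients.

**Transport.** The routine $\mathrm{TRANSPORT}(X,t,v)$ draws $\tau_1,\dots,\tau_m$ independently and uniformly from $[0,1]$. For each $\tau\in\{0,1,\tau_1,\dots,\tau_m\}$, it sets

$$\hat G_\tau:=\mathrm{COV}(X+\tau ve_t^\top,t,0),\qquad\hat R_\tau:=\operatorname{pol}\big(\hat G_0^{-1/2}\,\mathrm{COV}(X,t,\tau v)\,\hat G_\tau^{-1/2}\big).$$

It returns $\hat R:=\hat R_1$ and $\hat w:=\frac1m\sum_j\hat R_{\tau_j}\hat G_{\tau_j}^{1/2}v$.

**Cumulants.** For $2\le l\le k$ and $\mathbf t\in[T]^l$, draw independent standard Gaussian tensors $\Gamma_{\mathbf t}\in(\mathbb R^d)^{\otimes(l-2)}$. For random vectors $z_1,\dots,z_T$, let $H$ be the symmetric part of

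$$\sum_{l=2}^k\sum_{\mathbf t\in[T]^l}\operatorname{Cum}(z_{t_1},\dots,z_{t_l})[\,\cdot\,,\,\cdot\,,\Gamma_{\mathbf t}],\tag{6}$$

where the last $l-2$ indices of each cumulant tensor are contracted with $\Gamma_{\mathbf t}$.

**Algorithm 1 (De-mixing with a masked predictor).**

1. Set $X^0:=X$. For every $t$, set $A_t:=\mathrm{Id}$ and $y_t^0:=0$.
2. For $n=0,\dots,N-2$, obtain $X^{n+1}$ from $X^n$ by a move with no frozen column. Let $W$ be its proposal. For every $t$:
   - Compute $(\hat R,\hat w):=\mathrm{TRANSPORT}(X^n,t,W_{:,t})$.
   - If the move was accepted, set $y_t^{n+1}:=y_t^n+A_t\hat w$ and then $A_t:=A_t\hat R$. Otherwise set $y_t^{n+1}:=y_t^n$.
3. Center each $y_t^n$ over $n$. Set $U_t:=\operatorname{pol}\big(\frac1N\sum_ny_t^n(y_{t+1}^n)^\top\big)$ and $z_t^n:=U_1\cdots U_{t-1}y_t^n$.
4. Compute $H$ for the empirical law of $(z_1^n,\dots,z_T^n)_{n<N}$. Let $\hat o_1,\dots,\hat o_d$ be its orthonormal eigenvectors.
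5. Return $Z_{i,t}:=\frac1N\#\{n:\hat o_i^\top z_t^n\le\hat o_i^\top z_t^0\}-\frac12$.

An undefined operation may return an arbitrary value. Step 2 removes the nonlinearity and leaves one rigid motion per time point. Step 3 aligns these motions, and Step 4 solves the remaining linear ICA problem.

## 4 Examples

### 4.1 Gaussian Signals

Suppose that a Gaussian source has covariance $\Sigma$ with eigenvalues in $[1/\Lambda,\Lambda]$, and that $\Sigma_{t,t+1}\ge1/\Lambda$. For a neighbor $t'$ of $t$,

$$I_t=(\Sigma^{-1})_{tt}-\frac1{\Sigma_{tt}}\ge\frac{\Sigma_{tt'}^2}{\Sigma_{tt}^2\Sigma_{t't'}}\ge\Lambda^{-5}.$$

Since $I_t$ is constant, $\theta_t$ is an affine function of $s_t$. Conditions (b)–(d) hold with $L$ polynomial in $\Lambda$.

### 4.2 Autoregressive Signals

Let $s_{t+1}=\rho s_t+\epsilon_{t+1}$ with $0<\rho<1$. Suppose that $s_1$ and the innovations are independent with densities $e^{-\varphi_t}$, where $1/\Lambda\le\varphi_t''\le\Lambda$. The eigenvalues of $\nabla^2V$ lie between $(1-\rho)^2/\Lambda$ and $4\Lambda$. This gives (b), and strong log-concavity gives (c).

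For a neighbor $t'$ of $t$, integration by parts yields

$$\operatorname{Cov}(\partial_tV,\partial_{t'}V\mid s_t)\le-\rho/\Lambda,\qquad\operatorname{Var}(\partial_{t'}V\mid s_t)\le2\Lambda.$$

Hence $I_t\ge\rho^2/(2\Lambda^3)$. Both $\theta_t$ and $\mathbb E[\theta_{t+1}\mid s_t]$ then increase in $s_t$ with slope bounded below. Since $\operatorname{Var}s_t\ge1/\Lambda$, this gives (d). The resulting $L$ depends on neither $d$ nor $T$.

In both examples, the mixing may be any composition of a bounded number of residual layers $x\mapsto x+\phi(x)$, where $\phi$ is a $C^2$ contraction with bounded second derivative.

## 5 Related Work

The closest idea is due to Levin (2006) and Singer and Coifman (2008). They obtain a flat metric from the local velocity covariance of a continuous-time trajectory, find its Cartesian coordinates, and finish with linear ICA. Levin does so by parallel transport, and we owe this plan to him. Alignment of neighboring frames by polar factors appears in Singer and Wu (2012). These methods need densely sampled neighborhoods. Our metric is the Fisher metric of the context, which needs no small-time limit. Its transport is exact over finite steps and can be computed without covering the space. The spectral method of Sprekeler et al. (2014) is also constructive, but it needs a feature space that contains the de-mixing map.

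Identifiability from temporal dependence was established by Hyvärinen and Morioka (2017), Hälvä et al. (2021), Schell and Oberhauser (2023) and S. Liu (2025). The Gaussian obstruction behind Assumption 2.2 appears in Hälvä et al. (2024), and Gresele et al. (2019) allow different mixings in different views. The finite-sample bounds of Lyu and Fu (2022) and Jiang (2026) concern minimizers of a structured contrastive loss. Jiang also treats gradient descent, under an assumption on the optimization landscape. We know of no earlier polynomial-time procedure that separates a general smooth mixture of a growing number of sources, given an arbitrary approximate model of the data.

B. Liu et al. (2022) ask when an optimal masked predictor identifies a hidden Markov model. Nielsen et al. (2025) show that models with similar likelihoods can have dissimilar representations. This is consistent with Theorem 2.3, which never reads the predictor's features. Varıcı et al. (2025) recover latent variables from differences of scores under interventions. The form of our theorem follows Chen et al. (2023), who reduce sampling to score estimation with small average error.

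Several tools are standard. Identity (5) is classical (Besag, 1974), and K. Goyal et al. (2022) run Metropolis chains with masked language models. Lemma A.2 uses a weak Poincaré inequality, in the spirit of Andrieu et al. (2022). Step 4 adapts cumulant methods for linear ICA (Cardoso and Souloumiac, 1993; N. Goyal et al., 2014).

## 6 Conclusions

For regular independent sequences, nonlinear ICA reduces in polynomial time to masked prediction. Any super-polynomial difficulty in separating the sources is already present in predicting the data.

The result has limitations. It does not make the predictor easy to train, and the predictor must be trained independently of the sequence to be separated. The exponent $K$ is large, so Algorithm 1 is not yet a practical method. The observations are noise-free. Finally, we do not exploit time invariance of the mixing when it holds. Two Gaussian sources whose laws differ only by the modulation $(-1)^t$, such as the mirrored autoregressive pair of S. Liu (2025), are therefore not covered.

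## A Missing Proofs

Throughout, $\mathsf P$ denotes a quantity $(dTL)^c$, where $c$ depends only on $k$ and may change between occurrences. A quantity is *polynomial in* $1/\eta$ if it is at most $(dTL/\eta)^c$. We use three standard facts.

- **Poincaré inequalities.** They tensorize, and an $L$-Lipschitz image multiplies the constant by at most $L^2$. If the constant is $c$, then $\mathbb E\exp((\phi-\mathbb E\phi)/\sqrt c)\le3$ for every 1-Lipschitz $\phi$ (Bobkov and Ledoux, 1997).
- **Matrix functions.** Inversion, the polar factor and the positive definite square root are $\mathsf P$-Lipschitz on matrices with singular values in $[1/\mathsf P,\mathsf P]$.
- **Eigenvectors.** Suppose that an eigenvalue of a symmetric matrix is at distance at least $a$ from the others. A symmetric perturbation $E$ moves its unit eigenvector, up to sign, by at most $2^{3/2}\|E\|/a$ (Yu et al., 2015).

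### A.1 Proof of Proposition 3.1

Let $\Sigma_1,\Sigma_2$ be the source covariances, and put $\Sigma_\pm:=\Sigma_1\pm\lambda^2\Sigma_2$. Both rows of $Z$ have covariance $\Sigma_+$. Their cross-covariance is $\Sigma_-\ne0$, so they are dependent.

Stack the rows into one vector with covariance $\Sigma$. Then $\mathcal V=\Sigma^{-1}Z-\operatorname{diag}(\Sigma_+,\Sigma_+)^{-1}Z$, and so

$$\sum_t\mathbb E[\mathcal V_{:,t}z_t^\top]=-\operatorname{tr}(\Sigma_+^{-1}\Sigma_-)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The trace tends to $T$ as $\lambda\to0$ and to $-T$ as $\lambda\to\infty$. Choose $\lambda$ at which it vanishes. The $z_t$ have a common law and are jointly Gaussian with $\mathcal V$. The least-squares field is therefore

$$u(z)=\frac1T\sum_t\mathbb E[\mathcal V_{:,t}\mid z_t=z]=\frac1T\sum_t\mathbb E[\mathcal V_{:,t}z_t^\top]\operatorname{Cov}(z_1)^{-1}z=0.\qquad\square$$

### A.2 Proof of Theorem 3.2

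We drop the index $t$. Let $\psi_i(a,u_i)$ be the derivative of $V_i$ in its $t$-th argument. It is $L$-Lipschitz by (b), so (c) and (d) give $1/L\le I_i\le L^3$. For $s=g(x)$, equation (1) gives

$$\xi(x,C)=-Dg(x)^\top\big(\psi_i(s_i,u_i)\big)_{i\le d}+\nabla\log|\det Dg(x)|.\tag{7}$$

The last term does not depend on $C$. Given $x_t=x$, the contexts $u_1,\dots,u_d$ are independent. With $x'=x+v$ and $s'=g(x')$, we obtain

$$B(x,x')=Dg(x)^\top\operatorname{diag}(b_i)\,Dg(x'),\qquad b_i:=\operatorname{Cov}\big(\psi_i(s_i,u_i),\psi_i(s_i',u_i)\mid s_i\big).$$

Put $J(x):=\operatorname{diag}(\sqrt{I_i(s_i)})\,Dg(x)$. Taking $v=0$ shows that $G=J^\top J$, with eigenvalues in $[L^{-3},L^5]$. Hence $Q:=JG^{-1/2}$ is orthogonal.

We have $|\psi_i(s_i',u_i)-\psi_i(s_i,u_i)|\le L^2|v|$. By Cauchy–Schwarz,

$$|b_i-I_i(s_i)|\le L^2|v|\sqrt{I_i(s_i)}\le I_i(s_i)/2.$$

Thus the diagonal matrix $\Lambda$ with entries $b_i/\sqrt{I_i(s_i)I_i(s_i')}$ is positive, with entries in $[L^{-3},L^3]$. Moreover,

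$$G(x)^{-1/2}B(x,x')G(x')^{-1/2}=Q(x)^\top\Lambda\,Q(x')=\big[Q(x)^\top Q(x')\big]\big[Q(x')^\top\Lambda\,Q(x')\big].$$

This is a polar decomposition, which proves the first identity and the remaining singular value bounds.

The integrand of (4) now equals $Q(x)^\top J(x+\tau v)v$. Since $h_i=\kappa_i\circ g_i$ and $\kappa_i$ is a primitive of $\sqrt{I_i}$, a change of variables gives $\int_0^1J(x+\tau v)v\,d\tau=h(x+v)-h(x)$. This proves the second identity. $\square$

### A.3 Small Shifts

Let $V(S):=\sum_iV_i(S_{i,:})$, let $g$ act on $X$ column by column, and put $\omega(X):=|\nabla V(g(X))|$. This function is $L$-Lipschitz in $S$ and $L^2$-Lipschitz in $X$. Integration by parts gives $\mathbb E\omega^2=\mathbb E\operatorname{tr}\nabla^2V\le dTL$.

The law of $S$ has Poincaré constant at most $L$. The exponential moment bound and Jensen's inequality give

$$\mathbb Ee^{\lambda\omega}\le e^{\lambda\mathsf P}\qquad(0\le\lambda\le L^{-3/2}).\tag{8}$$

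Each $\theta_{i,t}$ is a centered, $L^{3/2}$-Lipschitz function of $S$. Hence $\omega$ and $|\Theta|$ have exponential moments, and their moments of order at most $2k$ are bounded by $\mathsf P$.

**Lemma A.1.** *There is $\ell=1/\mathsf P\le L^{-3}/2$ such that, for $X\sim p$ and every fixed $W$ with $|W|\le2\ell$,*

$$\mathbb E\exp\big(2|\log p(X+W)-\log p(X)|\big)\le4.$$

*Proof.* We have $\log p(X)=-V(g(X))+\sum_t\log|\det Dg_t(x_t)|$. By (a), $|\nabla\log p|\le L\omega+dL^2\sqrt T$. Since $\omega$ is Lipschitz, the log-ratio is at most $\mathsf P|W|(1+\omega(X))$ in absolute value when $|W|\le1$. Now apply (8). $\square$

We fix this $\ell$. Call a law *warm* if its density relative to $p$ has $L^2(p)$ norm at most 2. We use four properties.

- **(W1)** If $X\sim p$ and $W$ is fixed with $|W|\le2\ell$, then $X+W$ is warm. This is Lemma A.1 applied to $-W$.
- **(W2)** An exact move preserves warmness, since its kernel is self-adjoint and contractive on $L^2(p)$.
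- **(W3)** If a procedure fails with probability at most $\eta$ when started from $p$, it fails with probability at most $2\sqrt\eta$ from a warm start. This follows from Cauchy–Schwarz.
- **(W4)** If $Y$ is warm and $W$ is fixed with $|W|\le2\ell$, then $\mathbb P(Y+W\in\mathcal B)\le3p(\mathcal B)^{1/4}$ for every Borel set $\mathcal B$. Indeed, $\mathbb P(Y+W\in\mathcal B)\le2p(\mathcal B-W)^{1/2}$, and $p(\mathcal B-W)\le2p(\mathcal B)^{1/2}$ by (W1).

### A.4 Averages along the Chain

**Lemma A.2.** *Let $X^0\sim p$, and let $X^1,X^2,\dots$ be generated by exact moves with frozen set $\mathcal F$. For every $\phi\in L^2(p)$,*

$$\mathbb E\Big|\frac1N\sum_{n<N}\phi(X^n)-\mathbb E[\phi(X^0)\mid X^0_{\mathcal F}]\Big|\le\mathsf P\,\|\phi\|_2\,N^{-1/16}.$$

*Proof.* Let $\mathcal K$ be the transition operator. It is self-adjoint on $L^2(p)$ and fixes all functions of $X_{\mathcal F}$. It therefore preserves the property of having conditional mean zero given $X_{\mathcal F}$.

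*Step 1: a weak Poincaré inequality.* Let $|\psi|\le1$ have conditional mean zero. Let $X\sim p$, let $W$ be a proposal, and let $\alpha$ be its acceptance probability. Put

$$\chi:=\psi(X+W)-\psi(X),\qquad\tilde\psi(X):=\mathbb E_W\psi(X+W).$$

Then $(\tilde\psi-\psi)^2\le\mathbb E_W\chi^2$. If $\rho$ is the proposal density and $j$ is a free coordinate, then $\partial_j\tilde\psi=-\mathbb E_W[\chi\,\partial_j\log\rho(W)]$. The variables $\partial_j\log\rho(W)$ are independent and centered, with variance $10dT/\ell^2$. By Bessel's inequality, the gradient in the free coordinates satisfies

$$|\nabla\tilde\psi|^2\le10dT\ell^{-2}\,\mathbb E_W\chi^2.$$

By (a) and (c), the law of $X$ given $X_{\mathcal F}$ has Poincaré constant at most $L^3$. Hence

$$\|\psi\|_2^2\le2\,\mathbb E\operatorname{Var}(\tilde\psi\mid X_{\mathcal F})+2\,\mathbb E(\tilde\psi-\psi)^2\le\mathsf P\,\mathbb E\chi^2.$$

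Next, $\mathbb E\chi^2\le(\mathbb E[\alpha\chi^2])^{1/2}(\mathbb E[\chi^2/\alpha])^{1/2}$. Here $\mathbb E[\alpha\chi^2]=2\langle\psi,\psi-\mathcal K\psi\rangle$, $\chi^2\le4$, and $\mathbb E[1/\alpha]\le2$ by Lemma A.1. Therefore

$$\|\psi\|_2^2\le\mathsf P\,\langle\psi,\psi-\mathcal K\psi\rangle^{1/2}.\tag{9}$$

*Step 2: bounded functions.* Let $|\phi|\le1$ have conditional mean zero, and put $\psi_j:=\frac1j\sum_{n<j}\mathcal K^n\phi$. Since $\psi_j-\mathcal K\psi_j=(\phi-\mathcal K^j\phi)/j$, inequality (9) gives $\|\psi_j\|_2\le\mathsf Pj^{-1/4}$. By stationarity,

$$\mathbb E\Big(\frac1N\sum_{n<N}\phi(X^n)\Big)^2\le\frac2{N^2}\sum_{j=1}^Nj\,\langle\phi,\psi_j\rangle\le\mathsf PN^{-1/4}.$$

*Step 3: truncation.* Split a general $\phi$ into $\phi\mathbf 1_{|\phi|\le b}$ and a remainder. By Step 2, the first part contributes at most $\mathsf PbN^{-1/8}$. The remainder contributes at most $2\|\phi\|_2^2/b$. Take $b=\|\phi\|_2N^{1/16}$. $\square$

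### A.5 Accuracy of the Transport

In a *reference run*, all moves are exact, and each value of $\log q_t$ in a finite difference is replaced by an arbitrary number within $r^2$ of $\log\pi_t$. These errors do not affect the states visited. On each of the events constructed below, the conclusions hold simultaneously for all such errors.

**Lemma A.3.** *For $\eta\in(0,1)$, there are $m$, $M$ and $1/r$, polynomial in $1/\eta$, with the following property. If $X\sim p$ and $|v|\le\ell$, then with probability at least $1-\eta$ a reference run of $\mathrm{TRANSPORT}(X,t,v)$ satisfies*

$$\|\hat R-R(x_t,v)\|\le\eta,\qquad|\hat w-w(x_t,v)|\le\eta.$$

*Proof.* First consider $\mathrm{COV}(X,t,v)$ with $X\sim p$. Let $a_v(X)$ be the first term of (7), evaluated at $(x_t+v,C_t)$. Then

$$|a_v|\le\mathsf P(1+\omega),\qquad B(x_t,x_t+v)=\operatorname{Cov}(a_0,a_v\mid x_t).$$

Within distance $2\ell$ of $X$, the Hessian of $V\circ g$ is bounded by $\mathsf P(1+\omega(X))$. The computed gradient at $x_t+v$ is therefore the sum of three terms:

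- the vector $a_v$;
- the finite difference of $\log|\det Dg_t|$;
- an error of norm at most $\mathsf Pr(1+\omega)$, which includes the query errors.

The second term is the same at all visited states and cancels from the sample covariance. The third changes the sample covariance by at most $\mathsf Pr$ times the sample mean of $(1+\omega)^2$. That mean has expectation at most $\mathsf P$.

Apply Lemma A.2 with $\mathcal F=\{t\}$ to the entries of $a_0$, $a_v$ and $a_0a_v^\top$, whose $L^2$ norms are at most $\mathsf P$. By Markov's inequality, outside an event of probability $\eta_1$, their sample means are within $\mathsf PM^{-1/16}/\eta_1$ of their conditional means. Outside the same event, these conditional means and the sample mean of $(1+\omega)^2$ are at most $\mathsf P/\eta_1$. Thus COV has error at most $\eta_1$, except with probability $\eta_1$, for suitable $M$ and $1/r$ polynomial in $1/\eta_1$.

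TRANSPORT makes $2(m+2)$ calls to COV. Given the nodes $\tau_j$, each call has a warm start by (W1). By (W3), all calls have error at most $\eta_1$, except with probability $4(m+2)\sqrt{\eta_1}$. For $\eta_1\le1/\mathsf P$, the singular value bounds of Theorem 3.2 then show that every $\hat R_\tau$ and $\hat G_\tau^{1/2}$ has error at most $\mathsf P\eta_1$.

Finally, the integrand of (4) is bounded by $\mathsf P$. Its average over the random nodes has mean squared error at most $\mathsf P/m$. Choose first $m$, then $\eta_1$, and then $M$ and $r$. $\square$

### A.6 Proof of Theorem 2.3

Steps 1–4 analyze a reference run of Algorithm 1, and Step 5 compares it with the actual run. Let $\beta=\delta^4/\mathsf P$, with the exponent in $\mathsf P$ large enough for Steps 3 and 4. Write $\Theta^n$, with columns $\theta_t^n$, for the rescaled sources of the state $X^n$.

*Step 1: sample averages.* Consider the following functions of the state:

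- all monomials of degree at most $k$ in the entries of $\Theta$;
- the function $(1+|\Theta|)^k$;
- the indicators of $F_{i,t}(s_{i,t})\le j\delta/4$, for all $i,t$ and all integers $0\le j\le4/\delta$.

There are at most $\mathsf P/\delta$ of them, each with $L^2$ norm at most $\mathsf P$. Apply Lemma A.2 with $\mathcal F=\emptyset$. For some $N$ polynomial in $1/\delta$, all their sample means are within $\beta$ of their expectations, except with probability $\delta/5$. Also, $|\Theta^0|\le\mathsf P/\delta$, except with probability $\delta/5$. We work on these events.

*Step 2: removing the nonlinearity.* Every $X^n$ has law $p$ and is independent of the next proposal. TRANSPORT is called whether or not this proposal is accepted, so Lemma A.3 applies to every call. All calls succeed, except with probability $NT\eta$.

Let $Q_t$ be the field of Theorem 3.2 at time $t$, and put $O_t:=Q_t(x_t^0)^\top$. With exact values of $R$ and $w$, induction on $n$ gives

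$$A_t=O_tQ_t(x_t^n),\qquad y_t^n=O_t(\theta_t^n-\theta_t^0).$$

Both $R$ and $\hat R$ are orthogonal, so the error in $A_t$ after $n$ steps is at most $n\eta$. Since $|w|\le\mathsf P$, the error in $y_t^n$ is at most $\mathsf PN^2\eta$. Choose $\eta$ so that this is at most $\beta$ and $NT\eta\le\delta/5$. By Step 1, the sample mean of each entry of $\Theta^n$ is at most $\beta$ in absolute value. After centering, we thus have

$$|y_t^n-O_t\theta_t^n|\le\mathsf P\beta\qquad\text{for all }n,t.$$

The matrices $O_t$ depend on $X^0$. This is harmless, because the estimates that follow from Step 1 hold for all orthogonal matrices at once.

*Step 3: removing the rotations.* The sample cross-covariance of $y_t^n$ and $y_{t+1}^n$ is within $\mathsf P\beta$ of $O_t\Lambda_tO_{t+1}^\top$, where $\Lambda_t:=\operatorname{Cov}(\theta_t,\theta_{t+1})$. By independence and (d), $\Lambda_t$ is diagonal with entries in $[1/L,\mathsf P]$. Hence $\|U_t-O_tO_{t+1}^\top\|\le\mathsf P\beta$, and

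$$|z_t^n-O_1\theta_t^n|\le\mathsf P\beta\,(1+|\Theta^n|).\tag{10}$$

Let $o_1,\dots,o_d$ be the columns of $O_1$. By (10) and Step 1, the sample moments of the $z_t^n$ up to order $k$ are within $\mathsf P\beta$ of the moments of $O_1\Theta$, computed with $O_1$ held fixed. Cumulants are fixed polynomials in moments. The sample cumulant tensors are therefore within $\mathsf P\beta$ of $\sum_ic_i(\mathbf t)\,o_i^{\otimes l}$.

With these exact tensors, (6) equals $\sum_i\lambda_io_io_i^\top$, where

$$\lambda_i=\sum_{l=2}^k\sum_{\mathbf t\in[T]^l}c_i(\mathbf t)\,\big\langle\Gamma_{\mathbf t},o_i^{\otimes(l-2)}\big\rangle.$$

For $l\ge3$, the tensors $o_i^{\otimes(l-2)}$ are orthonormal. For $l=2$, they all equal 1. Given $O_1$, the difference $\lambda_i-\lambda_j$ is thus a centered Gaussian with variance exactly $\gamma_{ij}\ge1/L$.

Except with probability $\delta/5$, all gaps $|\lambda_i-\lambda_j|$ are at least $\delta/\mathsf P$ and all $|\Gamma_{\mathbf t}|$ are at most $\mathsf P/\delta$. The eigenvector bound then gives a permutation $\sigma$ and signs $\varsigma_i$ with $|\hat o_i-\varsigma_io_{\sigma(i)}|\le\mathsf P\beta/\delta^2$. Together with (10),

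$$\big|\hat o_i^\top z_t^n-\varsigma_i\theta^n_{\sigma(i),t}\big|\le\mathsf P\beta\delta^{-2}(1+|\Theta^n|).\tag{11}$$

*Step 4: ranks.* By Step 1, we have $1+|\Theta^n|\le\mathsf P/\delta$ for $n=0$ and for all but a fraction $\delta/4$ of the indices $n$. For these indices, the right-hand side of (11) is at most $\beta':=\mathsf P\beta/\delta^3$.

The density of $s_{j,t}$ is bounded by its total variation, which is at most $\mathbb E|\partial_tV_j|\le\sqrt L$. Since $I_{j,t}\ge1/L$, the density of $\theta_{j,t}$ is at most $L$. By the indicators in Step 1, the empirical law of $\theta_{j,t}^n$ gives every half-line a mass within $\delta/4+\beta$ of its true probability.

It follows that $Z_{i,t}+\frac12$ differs from the distribution function of $\varsigma_i\theta_{\sigma(i),t}$, evaluated at $\varsigma_i\theta^0_{\sigma(i),t}$, by at most

$$\delta/4+(\delta/4+\beta)+2L\beta'\le\delta.$$

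As $\kappa_{\sigma(i),t}$ is strictly increasing, that value of the distribution function is $\frac12+\varsigma_i(F_{\sigma(i),t}(s_{\sigma(i),t})-\frac12)$. The reference run therefore satisfies (2), except with probability $4\delta/5$.

*Step 5: replacing $\pi$ by $q$.* All parameters have now been fixed, independently of $q$. The number of operations, and the number $N_q$ of queries, are polynomial in $1/\delta$. Put $\zeta:=\min\{r^2,\delta/(20TN_q)\}$ and

$$\mathcal B:=\{X:\ |\log q_t(X)-\log\pi_t(X)|>\zeta\text{ for some }t\}.$$

We have $\varepsilon(q)=\sum_t\mathbb E(1-\sqrt{q_t/\pi_t})^2$, and $|1-e^{a/2}|\ge\zeta/3$ whenever $|a|>\zeta$. Hence $p(\mathcal B)\le9\varepsilon(q)/\zeta^2$.

Consider a point at which the reference run evaluates (5) or a finite difference. Condition on the current outer proposal, the nodes $\tau_j$, and the current inner proposal if there is one. The point then has the form $Y+W'$, where $Y$ is the current state of the outer or inner chain and $W'$ is fixed with $|W'|\le\ell+r\le2\ell$. By (W1) and (W2), $Y$ is warm. By (W4), the reference run meets $\mathcal B$ with probability at most $3N_q\,p(\mathcal B)^{1/4}$.

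Drive the actual and reference runs with the same proposals, nodes, Gaussian tensors and uniform variables for acceptance. Suppose that they have agreed so far and that the current evaluation points avoid $\mathcal B$. By (5), their log acceptance ratios differ by at most $2T\zeta$. Since $a\mapsto\min\{1,e^a\}$ is 1-Lipschitz, their next decisions differ with probability at most $2T\zeta$.

Thus, except with probability

$$3N_q\big(9\varepsilon(q)/\zeta^2\big)^{1/4}+2T\zeta N_q,$$

the two runs visit the same states and every query is accurate to within $r^2$. On this event, the actual run is a reference run. The second term is at most $\delta/10$. The first is at most $\delta/10$ if $\varepsilon(q)\le(dTL/\delta)^{-K}$ with $K$ large enough. The total failure probability is at most $\delta$. $\square$

### A.7 Proof of Corollary 2.4

Fix $t$ and a candidate $q_t$, and let $\varepsilon_t$ be its term in $\varepsilon(q)$. Then $\mathbb E\sqrt{q_t/\pi_t}=1-\varepsilon_t/2$. By Markov's inequality, $q_t$ has a training likelihood at least that of $\pi_t$ with probability at most $e^{-n\varepsilon_t/2}$. Take a union bound over the $T2^b$ candidates. With probability at least $1-\delta$, every fitted $q_t$ has $\varepsilon_t\le1/(TN_*)$. Now apply Theorem 2.3 conditionally on the training data. $\square$

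### A.8 Proof of Proposition 2.5

Let $(s_{i,1},s_{i,2})$ be standard bivariate normal with correlation $\rho_i=(1+i/d)/4$. Then $I_{i,t}=\operatorname{Var}\theta_{i,t}=\rho_i^2/(1-\rho_i^2)$. Conditions (b)–(d) hold with an absolute constant, and $\gamma_{ij}\ge1/(64d^2)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes near 0 and equals 1 outside $[-1,1]$. Attach a sign to each orthant of $\mathbb R^{d-1}$. For $a\in\mathbb R^d$, let $\nu(a)$ be the sign of the orthant of $(a_2,\dots,a_d)$. Define

$$g_1(a):=a+\nu(a)\,b(a)\,e_1,\qquad b(a):=\prod_{j\ge2}\chi(100\,d\,a_j),\qquad g_2(a):=a.$$

The map $g_1$ is smooth, because $b$ vanishes near the boundaries of the orthants. It is a shear along $e_1$, and it satisfies (a) with $L=O(d^3)$.

Draw the signs independently and uniformly, and let $X$ be the sequence to be separated. With probability at least $0.99-2c$, we have $b(x_1)=1$ and no other observed sequence visits the orthant of $x_1$ at time 1. Given this, the event $\{x_{1,1}\in[1,2],\ |x_{1,2}|\le1\}$ has probability bounded below by an absolute constant.

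On these events, $s_{1,1}=x_{1,1}\pm1$. The posterior odds of the two values are the ratio of the $\mathcal N(\rho_1x_{1,2},1-\rho_1^2)$ density at these two points. Each value therefore has posterior probability bounded below by an absolute constant.

Let $\Phi$ be the standard normal distribution function. The two possible values of $\sum_i|\Phi(s_{i,1})-\frac12|$ differ by at least $\Phi(3)-\Phi(1)>0.15$. An output satisfying (2) determines this sum to within $d\delta=c$, whatever $\sigma$ and the $\varsigma_i$ are. For small $c$, the algorithm's failure probability, averaged over the signs, is thus at least an absolute constant greater than $c$. It exceeds $\delta$ for some choice of the signs. $\square$
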